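# Sharp Approximation Exponents for Localized Shallow Networks on Additive Besov Classes over Non-Product Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the effective dimension of an additive function still determines its approximation rate when the domain is not a box and only the function, not its components, is known to be smooth. Let $f\in B^s_{\tau,q}(\Omega)$ be a sum of arbitrary functions of $m<d$ coordinates, where $\Omega\subset\mathbb R^d$ has boundary regularity $r\in[1,2]$. We determine the best exponent that localized shallow networks with $N$ units can guarantee in $L^p$, $p\ge\tau$. For $p=\tau$, the rate $N^{-s/m}$ holds on every Lipschitz domain. For $p>\tau$ and $m\ge2$, there is a sharp smoothness threshold below which $d$ and $r$ enter the exponent. The components may be much rougher than $f$. On convex domains their worst-case loss is exactly $m-1+(d-m)/\tau$ derivatives, and on a smooth non-convex domain they may fail to be integrable.

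**Keywords:** localized shallow networks; additive functions; Besov spaces; effective dimension; Lipschitz domains

**MSC:** 41A25; 41A46; 41A63; 46E35; 68T07

## 1. Introduction

Additive structure is one of the oldest remedies for the curse of dimensionality. A function $f(x)=\sum_{|T|=m}g_T(x_T)$ of $d$ variables is expected to be as easy to approximate as a function of $m$ variables. Chen and Wang [1] confirm this for their localized shallow networks. On a product of intervals, they obtain the $L^p$ rate $N^{-s/m}$ when each component belongs to $B^s_{p,q}$. Our $m$ is their $d_0$.

Smoothness of the components is also the hypothesis in spline ANOVA theory [2] and in the network theory of compositional models [3], including its recent extension to sets of low intrinsic dimension [4]. On a box this hypothesis costs nothing, because the components can be recovered by averaging $f$ over coordinates. Adaptive spline approximation [5] of each component then gives the $L^p$ rate $N^{-s/m}$ for additive $f\in B^s_{\tau,q}$ whenever $s>m(1/\tau-1/p)$.

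A second body of work asks what a sum reveals about its summands. For ridge functions on $\mathbb R^d$, this is the smoothness problem of Buhmann and Pinkus [6], surveyed in [7] (Ch. 2). Boman [8] showed that sums of $L^p$ spaces of functions constant along given directions need not be closed, even on smooth convex domains. Hoeffding decompositions for dependent inputs are constructed under a non-degeneracy assumption that excludes this behavior [9].

Inputs that satisfy joint constraints do not fill a box. We therefore ask: *on a general domain, how fast can one approximate a function that is smooth and additive, if nothing is assumed about its components?* For $1\le\tau\le p\le\infty$ and boundary regularity $r\in[1,2]$, put

$$\delta=\frac1\tau-\frac1p,\qquad \lambda=\frac{d-m}{r},\qquad \gamma=\frac{s-(1+\lambda)\delta}{m-1}\quad(\gamma=\infty\text{ if }m=1). \tag{1}$$

The first result, Theorem 4, gives the exponent $\min\{s/m,\gamma\}$ when $s>(m+\lambda)\delta$. The second, Theorem 5, shows that on a convex domain the components lose at most $m-1+(d-m)/\tau$ derivatives. The third, Theorem 6, shows that neither the exponent nor the smoothness threshold of Theorem 4 can be improved on the $\ell^r$ ball. Propositions 1 and 2 show that the loss in Theorem 5 is exact, and that without convexity no finite loss suffices.

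For example, consider uniform approximation of $H^6$ functions of ten variables with pairwise interactions. The exponent is $3$ on the cube, but $3/2$ on the $\ell^1$ ball.

### Where the Novelty Lies: Arbitrary Components, the Boundary Exponent, and the Loss of Derivatives

For a single component, the norm of $g(x_T)$ on $\Omega$ is a weighted norm of $g$, with the fibre volume as weight. A competition between an interior and a boundary exponent is familiar from weighted Sobolev embeddings [10]. With several components there is no such reduction, because huge components can cancel on $\Omega$. The main new tool is Lemma 2. It confines the uncontrolled part of the components to about $n^{m-1}$ coefficients at resolution $1/n$, so that this part can be stored exactly. To our knowledge, neither the exponents for this class nor the exact loss of derivatives have been determined before.

Several ingredients are borrowed. Computing boundary spline coefficients by interpolation from the interior is an idea of extended B-splines [11]. We also use the anchored decomposition [12], levelwise thresholding [5], and sign counting for lower bounds [13]. Our upper and lower rates differ by powers of $\log N$, which we do not determine.

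Section 2 contains the definitions and three classical results. Section 3 proves the upper estimates, and Section 4 gives the extremal examples.

## 2. Preliminaries

Throughout, $1\le m<d$, $1\le\tau\le p\le\infty$, $0<q\le\infty$ and $1\le r\le2$. The letter $S$ denotes a subset of $\{1,\dots,d\}$, and $T$ a subset with $m$ elements. We write $x_S$ and $X_S$ for the coordinate projections of a point and a set. The norm $|x|$ is the maximum norm, and logarithms have base $2$. Constants in $\lesssim$ and $\asymp$ are independent of the function, the network size and the resolution.

**Definition 1** (Boundary regularity). A bounded domain $\Omega$ has *regularity $r$* if every point of $\overline\Omega$ has a neighborhood $V$ with $\Omega\cap V=\{\rho>0\}\cap V$. Here $\rho$ is Lipschitz on $\mathbb R^d$ and satisfies $\rho(x+tv)=\rho(x)+t$ for some vector $v$. If $r>1$, then $\nabla\rho$ is also required to be Hölder continuous of order $r-1$. Thus $r=1$ means a Lipschitz boundary and $r=2$ a $C^{1,1}$ boundary.

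**Definition 2** (Localized shallow class [1]). Let $\sigma(t)=\max(t,0)^k$ with $k\ge1$. The class $\mathcal N^b_N$ consists of the functions

$$\sum_{i=1}^M g_i(x)\prod_{l=1}^d\psi_{i,l}(x_l),\qquad M(\nu'+d\nu'')\le N,$$

where each $g_i$ is a sum of $\nu'$ units $a\sigma(w\cdot x+b)$ and each $\psi_{i,l}$ is a sum of $\nu''$ univariate units. The $L^p(\Omega)$ distance from $f$ to this class is denoted by $E^b_N(f)_p$.

**Definition 3** (Intrinsic additive Besov class). A function on $X\subset\mathbb R^d$ is *additive* if it equals $\sum_Tg_T(x_T)$ on $X$ for some real-valued functions $g_T$. The class $\mathcal A^s_{\tau,q}(\Omega)$ consists of the functions that agree almost everywhere with an additive function and have finite norm

$$\|f\|_{B^s_{\tau,q}(\Omega)}=\|f\|_{L^\tau(\Omega)}+\big\|\big(2^{js}\omega_R(f,2^{-j})_{L^\tau(\Omega)}\big)_{j\ge0}\big\|_{\ell^q}.$$

Here $\omega_R$ is the modulus of smoothness of any fixed order $R>s$.

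Let $\Lambda$ be the cardinal B-spline of degree $k$, supported on $[0,k+1]$. Its integer shifts form a nonnegative partition of unity and represent each polynomial of degree at most $k$ uniquely. For a finitely supported sequence $\beta$, with $\Delta$ the backward difference,

$$\sum_i\beta_i\Lambda(t-i)=\frac1{k!}\sum_i(\Delta^{k+1}\beta)_i\,\sigma(t-i). \tag{2}$$

We also use the refinement relation

$$\Lambda(t)=2^{-k}\sum_{i=0}^{k+1}\binom{k+1}{i}\Lambda(2t-i), \tag{3}$$

whose even and odd coefficients each sum to one. For $\Phi_{h,\kappa}(x)=\prod_l\Lambda(x_l/h-\kappa_l)$ and $G\subset\mathbb Z^d$, Jensen's inequality gives

$$\Big\|\sum_{\kappa\in G}c(\kappa)\Phi_{h,\kappa}\Big\|_{L^p}\le h^{d/p}\|c\|_{\ell^p(G)}. \tag{4}$$

The following three results are classical.

**Theorem 1** (Extension [14,15]). *If $\Omega$ is a bounded Lipschitz domain and $s>0$, every $f\in B^s_{\tau,q}(\Omega)$ has an extension $F$ with $\|F\|_{B^s_{\tau,q}(\mathbb R^d)}\lesssim\|f\|_{B^s_{\tau,q}(\Omega)}$.*

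**Theorem 2** (Local polynomial approximation). *Fix $A\ge1$, and let $U_\kappa=\{x:|x-h\kappa|\le Ah\}$. Then*

$$\Big\|\Big(\inf_{\deg P\le k}\|F-P\|_{L^\tau(U_\kappa)}\Big)_{\kappa\in\mathbb Z^d}\Big\|_{\ell^\tau}\lesssim\omega_{k+1}(F,h)_{L^\tau(\mathbb R^d)}.$$

This is the Bramble–Hilbert lemma combined with the equivalence of the modulus and the $K$-functional [15].

**Theorem 3** (Sign patterns [16,17]). *If $L\ge P$, then $L$ real polynomials of degree at most $\Delta$ in $P$ variables realize at most $(8e\Delta L/P)^P$ sign vectors in $\{-1,0,1\}^L$.*

## 3. The Construction: Additive Spline Expansions and the Direct Estimate

An extension of $f$ need not be additive outside $\Omega$. Lemma 1 therefore computes the relevant spline coefficients from interior values, in a way that preserves additivity. Lemma 2 compresses the resulting arrays.

Fix $0<\eta\le1$, and write $n=2^j$ and $h=\eta/n$ at level $j$. A *shift* is a bounded map of the form $e(x)=(e_1(x_1),\dots,e_d(x_d))$. An index $\kappa\in\mathbb Z^d$ is *admissible* at level $j$ if

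$$x+\theta h\,e(x')\in\Omega\quad\text{for }\theta\in\{1,2\}\text{ and all }x,x'\text{ within distance }2(k+1)h\text{ of }h\kappa .$$

**Lemma 1** (Additive spline expansion). *Let $\Omega$ be a bounded Lipschitz domain, let $0<s<k+1$, and fix a shift $e$ and a level $j_0\ge0$. For each $f\in\mathcal A^s_{\tau,q}(\Omega)$ there are arrays $c_j:\mathbb Z^d\to\mathbb R$, $j\ge j_0$, such that*

(i) *$f=\sum_{j\ge j_0}\sum_\kappa c_j(\kappa)\Phi_{h,\kappa}$ in $L^\tau(\Omega)$;*

(ii) *$\big\|\big(2^{j(s-d/\tau)}\|c_j\|_{\ell^\tau}\big)_j\big\|_{\ell^q}\lesssim\|f\|_{B^s_{\tau,q}(\Omega)}$;*

(iii) *$c_j$ is additive on the set of indices admissible at level $j$.*

**Proof of Lemma 1.** Let $F$ be the extension from Theorem 1. For $t\in[0,1]^d$, interpolate $F$ by a polynomial of coordinate degree at most $k$ at the nodes

$$h\big(\kappa+e(h\kappa)+t+i\big),\qquad i\in\{0,\dots,k\}^d .$$

Let $a^t_j(\kappa)$ be the coefficient of $\Phi_{h,\kappa}$ in the B-spline expansion of this polynomial. Put $a_j=\int_{[0,1]^d}a_j^t\,dt$ and $\Pi_jF=\sum_\kappa a_j(\kappa)\Phi_{h,\kappa}$. Let $c_{j_0}=a_{j_0}$. For $j>j_0$, let $c_j$ be the coefficient array of $\Pi_jF-\Pi_{j-1}F$, obtained from (3).

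The operator $\Pi_j$ reproduces polynomials of degree at most $k$. Since $e$ is bounded, so are the interpolation weights. Hence $|a_j(\kappa)|+|c_j(\kappa)|\lesssim h^{-d/\tau}\|F\|_{L^\tau(U_\kappa)}$ for a suitable $A$. For $j>j_0$, the functional $c_j(\kappa)$ annihilates polynomials of degree at most $k$. Theorem 2 now gives

$$\|F-\Pi_jF\|_{L^\tau}+h^{d/\tau}\|c_j\|_{\ell^\tau}\lesssim\omega_{k+1}(F,h)_{L^\tau},\qquad j>j_0,$$

which proves (i) and (ii).

Fix $t$. Both $a^t_j(\kappa)$ and the refinement of $a^t_{j-1}$ at $\kappa$ are tensor products of univariate evaluation rules. The $l$th rule depends on $\kappa$ only through $\kappa_l$, and its weights sum to one. Such a product maps any function of $x_T$ to a function of $\kappa_T$.

If $\kappa$ is admissible, all nodes of these rules lie in $\Omega$. For almost every $t$, they also avoid the null set where the additive representation fails. The admissible set is finite, so the additive arrays on it form a finite-dimensional linear space. Integration in $t$ therefore preserves additivity, which proves (iii). $\square$

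For the next lemma, let $n$ be a power of two and $Z=\{0,\dots,n-1\}^d$. Fix $C_0\ge1$ and a vector $b\in\mathbb Z^d$ with no zero coordinate. Suppose that $\varrho:\mathbb R^d\to\mathbb R$ has the following properties.

- $(G_1)$ $\varrho(x+t(b+u))\ge\varrho(x)+t$ whenever $t>0$ and $|u|\le1$.
- $(G_2)$ Each $x$ has a sign vector $\varepsilon(x)\in\{\pm1\}^d$ such that $\varrho(x'+u)\ge\varrho(x')-C_0n^{1-r}t^r$ whenever $|x'-x|\le t$ and $0\le\varepsilon_l(x)u_l\le2t$ for all $l$.

Define

$$G=\{\kappa\in Z:\varrho(\kappa)>0\},\qquad G^+=\{\kappa\in\mathbb Z^d:|\kappa|\le(|b|+3)n,\ \varrho(\kappa)>-C_0\}.$$

A *discrete box* is a product of finite integer intervals.

**Lemma 2** (Compression of additive arrays). *Let $c$ be additive on $G^+$, with $\|c\|_{\ell^\tau(G^+)}\le n^{d/\tau}$. Let $\mathcal E_K=n^{-d/p}\inf\|c-c'\|_{\ell^p(G)}$, where $c'$ runs over linear combinations of at most $K$ indicators of discrete boxes. There is $C=C(d,b,C_0)$ such that*

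(i) *$\mathcal E_{Cn^m}=0$;*

(ii) *$\mathcal E_{CK}\le C\big(n^{m+\lambda}/(K+1)\big)^\delta$ for all integers $K\ge0$;*

(iii) *$\mathcal E_{CK}\le C\big(X^{1+\lambda}\log^\lambda(2X)\big)^\delta$ with $X=n^m/K$, for all integers $K$ with $n^{m-1}\log^2(2n)\le K\le n^m$.*

**Proof of Lemma 2.** Write $c=\sum_Tc_T(\kappa_T)$ on $G^+$. No bound on the $c_T$ will be used. On $Z$, each $c_T$ is a combination of the indicators of the $n^m$ boxes $\{y\}\times Z_{T^c}$. This proves (i).

The other two parts use thresholding. Let $u=\sum_ia_i1_{B_i}$ with disjoint boxes $B_i$, let $\mu_i\ge\max\{\mu,\#(B_i\cap G)\}$ with $\mu>0$, and put $\alpha_i=|a_i|\mu_i^{1/\tau}$. Keeping the $K$ terms with the largest $\alpha_i$ leaves an $\ell^p(G)$ error of at most

$$\big((K+1)\mu\big)^{-\delta}\|\alpha\|_{\ell^\tau}. \tag{5}$$

Indeed, $|a_i|\mu_i^{1/p}\le\mu^{-\delta}\alpha_i$, and every discarded $\alpha_i$ is at most $(K+1)^{-1/\tau}\|\alpha\|_{\ell^\tau}$.

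*Step 1: proof of (ii).* Let $H$ be the largest power of two not exceeding $n^{1-1/r}$. Partition $Z$ into cubes $R$ of side $H$. For each $R$, choose $x\in R$ and set $R'=R+H\varepsilon(x)$. If $\kappa\in R\cap G$ and $z\in R'$, then $(G_2)$ places every point $(\kappa_S,z_{S^c})$ in $G^+$. By Möbius inversion,

$$c(\kappa)=\sum_{S'}\ \sum_{S\subset S'}(-1)^{|S'\setminus S|}c(\kappa_S,z_{S^c}).$$

Additivity makes the inner sum vanish when $|S'|>m$. Averaging over $z\in R'$ gives $c=\sum_{|S|\le m}\theta_Su_S$ on $G$, where $|\theta_S|\le2^d$ and

$$u_S=\sum_R\ \sum_{y\in(R\cap G)_S}a_{R,y}\,1_{\{y\}\times R_{S^c}}.$$

Here $a_{R,y}$ is the mean of $c$ over $\{y\}\times R'_{S^c}\subset G^+$. For fixed $S$, each point belongs to at most $3^d$ of these sets. Hence the weights $\mu_i=H^{d-|S|}\gtrsim n^{d-m-\lambda}$ give $\|\alpha\|_{\ell^\tau}\lesssim n^{d/\tau}$. Applying (5) to each $u_S$ proves (ii).

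*Step 2: good and bad cubes.* For (iii) it suffices to approximate each $c_T(\kappa_T)$ on $G$, so fix $T$. For a dyadic $W\le n$, let $\mathcal R_W$ be the set of all cubes $R+iWb$, where $i\ge0$ is an integer and $R\subset Z$ is a dyadic cube of side $W$ meeting $G$. For a dyadic cube $Q\subset\mathbb Z^T$ of side $W$, let $a(Q)$ be the number of members of $\mathcal R_W$ that project onto $Q$. Then

$$a(Q-Wb_T)\le a(Q)\le(n/W)^d.$$

Call $Q\subset Z_T$ *good* if $a(Q)\le2a(Q-Wb_T)$, and *bad* otherwise.

The cubes of side $W$ in $Z_T$ split into $O((n/W)^{m-1})$ progressions with step $Wb_T$. Along each progression, $1+a$ is nondecreasing and at least doubles at every bad cube. Therefore

$$\#\{\text{bad cubes of side }W\}\lesssim(n/W)^{m-1}\log(2n/W). \tag{6}$$

*Step 3: fibres over a good cube.* Let $Q$ be good with $a(Q)>0$, and put $Y_Q=\{z\in\mathbb Z^{T^c}:Q\times\{z\}\subset G^+\}$. We claim that

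$$2\,\#Y_Q\ge\max_{y\in Q}\#\{z:(y,z)\in G\},\qquad \#Y_Q\gtrsim n^{d-m}(W/n)^\lambda. \tag{7}$$

Translate the members of $\mathcal R_W$ over $Q-Wb_T$ by $Wb$. This produces at least $a(Q)/2$ distinct cubes $R+iWb$ over $Q$, all with $i\ge1$. Since $b_T\ne0$, we have $iW<n$, so these cubes lie in $\{|\kappa|\le(|b|+1)n\}$. By $(G_1)$, $\varrho>W$ on each of them. Thus $\#Y_Q\ge a(Q)W^{d-m}/2$. Every fibre of $G$ over $Q$ has at most $a(Q)W^{d-m}$ points, which gives the first inequality.

For the second, put $t=C_0^{-1}W^{1/r}n^{1-1/r}\le n$. It suffices to show $\#Y_Q\ge t^{d-m}$. Let $R^*$ be one of the cubes just constructed. If $t<W$, then $R^*$ alone suffices. Otherwise choose $x\in R^*$. Since $C_0n^{1-r}t^r\le W$, property $(G_2)$ gives $R^*+u\subset G^+$ for every integer vector $u$ with $u_T=0$ and $0\le\varepsilon_l(x)u_l\le t$. There are at least $t^{d-m}$ such vectors, and (7) follows.

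*Step 4: stopping.* Choose $w$ so that $n/w$ is the least power of two that is at least $X\log(2X)$. The hypothesis on $K$ ensures $1\le w\le n$. Starting from $Z_T$, subdivide a cube whenever it is bad and has side greater than $w$. The terminal cubes partition $Z_T$, and the number of those of side $W$ also obeys the bound (6). Terminal cubes with $a(Q)=0$ have no point of $G$ above them and are discarded.

Bad terminal cubes have side $w$. On them we represent $c_T$ exactly, using a total of

$$O\big((n/w)^{m-1}\log(2n/w)\,w^m\big)=O(n^m/X)=O(K)$$

boxes.

On a good terminal cube $Q$ of side $W$, let $\mathsf M_l$ average over the $l$th side of $Q$, and set $D_Q=\prod_{l\in T}(I-\mathsf M_l)$. The function $c_T-D_Qc_T$ on $Q$ is a sum of $m$ functions, each independent of one coordinate. We represent it exactly with $mW^{m-1}$ boxes. Summing over all good terminal cubes and all $W$ gives $O(n^{m-1}\log^2(2n))=O(K)$ boxes.

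*Step 5: the controlled remainder.* It remains to approximate

$$u=\sum_{Q}\ \sum_{y\in Q}D_Qc_T(y)\,1_{\{y\}\times Z_{T^c}},$$

where $Q$ runs over the retained good terminal cubes. Every $T'\ne T$ omits a coordinate of $T$. Hence $D_Qc_T=D_Q[c(\cdot,z)]$ for every $z\in Y_Q$, and so

$$(\#Y_Q)^{1/\tau}\|D_Qc_T\|_{\ell^\tau(Q)}\le2^m\|c\|_{\ell^\tau(Q\times Y_Q)}.$$

The sets $Q\times Y_Q$ are disjoint subsets of $G^+$. By (7), we may apply (5) with weights $2\,\#Y_Q$, with $\mu\asymp n^{d-m}(w/n)^\lambda$, and with $\|\alpha\|_{\ell^\tau}\lesssim n^{d/\tau}$. The normalized error is $O\big((X(n/w)^\lambda)^\delta\big)$, which is (iii). $\square$

**Theorem 4** (Direct estimate on non-product domains). *Let $\Omega$ have regularity $r$, and let $(m+\lambda)\delta<s<k+1$. Then $\mathcal A^s_{\tau,q}(\Omega)\subset L^p(\Omega)$. There are constants $C$ and $\beta$ such that, for all $f\in\mathcal A^s_{\tau,q}(\Omega)$ and $N\ge2$,*

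$$E^b_N(f)_p\le C\|f\|_{B^s_{\tau,q}(\Omega)}\begin{cases}N^{-s/m},& s>m(1+\lambda)\delta,\\[2pt] N^{-\gamma}(\log N)^\beta,& s\le m(1+\lambda)\delta.\end{cases} \tag{8}$$

**Remark 1** (The two regimes). The condition $s>m(1+\lambda)\delta$ is equivalent to $\gamma>s/m$. It always holds if $p=\tau$ or $m=1$. For $r>1$ we have $m+\lambda<d$, so the theorem reaches below the ambient Sobolev threshold $s=d\delta$.

**Proof of Theorem 4.** Normalize $f$ to have norm one. We construct an approximant near each point of $\overline\Omega$ and then glue finitely many of them.

*Step 1: reduction to arrays.* Fix $x_0\in\overline\Omega$. Take $V,\rho,v$ from Definition 1, and let $L$ be the Lipschitz constant of $\rho$. Choose $b\in\mathbb Z^d$ with no zero coordinate and $|b-(3L+1)v|\le2$. After choosing $\eta$ small and translating, we may assume that

$$x_0=(\eta/2,\dots,\eta/2),\qquad \{|x|\le(|b|+4)\eta\}\subset V.$$

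Put $U=(\eta/4,3\eta/4)^d$. At level $j$, define

$$\varrho(x)=\rho(hx)/h+(k+1)L.$$

The choice of $b$ gives $(G_1)$. For $r=1$, property $(G_2)$ follows from the Lipschitz bound. For $r>1$, let $\varepsilon(x)$ consist of the signs of $\nabla\rho(hx)$, with either sign at a zero entry. Then

$$\varrho(x'+u)-\varrho(x')\ge\nabla\rho(hx)\cdot u-C(ht)^{r-1}t\ge-Cn^{1-r}t^r.$$

Thus $(G_2)$ holds with $C_0$ independent of $j$.

Use the constant shift $e=(C_0+3(k+1)L)v$. For $j\ge j_0$, with $j_0$ large, every $\kappa\in G^+$ is admissible, because the points in question lie in $V$ and have $\rho>0$. Moreover, every $\Phi_{h,\kappa}$ that is not identically zero on $\Omega\cap U$ has $\kappa\in G$.

By Lemma 1, a constant multiple of $2^{js}c_j$ satisfies the hypotheses of Lemma 2. By (4), spending $CK$ boxes at level $j$ leaves an $L^p(\Omega\cap U)$ error of $O(2^{-js}\mathcal E_{CK})$. Taking $K=0$ at every level, and covering $\overline\Omega$ by finitely many patches, gives $\|f\|_{L^p(\Omega)}\lesssim1$. We may therefore assume that $N$ is large.

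*Step 2: allocation.* Let $J$ be the largest integer with $2^{Jm}\le N$. Represent the levels $j\le J$ exactly by Lemma 2(i). At level $j=J+i$, $i\ge1$, take $K_j=\lfloor N/i^2\rfloor$. The total number of boxes is $O(N)$.

Call $j>J$ *low* if $K_j\ge2^{j(m-1)}(j+1)^2$, and *high* otherwise. At a low level, Lemma 2(iii) applies with $X\le2i^22^{im}$. The error is

$$\lesssim N^{-s/m}\,2^{-i(s-m(1+\lambda)\delta)}\,i^{(2+3\lambda)\delta}. \tag{9}$$

If $s>m(1+\lambda)\delta$, these errors sum to $O(N^{-s/m})$. Otherwise $m\ge2$, and low levels satisfy $2^{j(m-1)}\le N$, so that $2^i\lesssim N^{1/(m(m-1))}$. Since

$$\frac sm+\frac{s-m(1+\lambda)\delta}{m(m-1)}=\gamma,$$

the sum of (9) is then at most $N^{-\gamma}$ times a power of $\log N$, up to a constant.

At a high level, Lemma 2(ii) bounds the error by a constant times

$$N^{-\delta}j^{2\delta}2^{-j(s-(m+\lambda)\delta)}. \tag{10}$$

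High levels satisfy $N\le2^{j(m-1)}(j+1)^4$. If $m=1$, the sum of (10) decays faster than every power of $N$. If $m\ge2$, high levels have $2^{j(m-1)}\gtrsim N/\log^4N$. Since

$$\delta+\frac{s-(m+\lambda)\delta}{m-1}=\gamma,$$

the sum of (10) is again at most $N^{-\gamma}$ times a power of $\log N$, up to a constant. This is $O(N^{-s/m})$ when $\gamma>s/m$.

We have obtained a function $g_U$ that approximates $f$ on $\Omega\cap U$ with the error in (8). By (2), it is a sum of $O(N)$ products $\prod_l\psi_l(x_l)$. Each $\psi_l$ is a continuous, compactly supported spline of degree at most $k$ with at most $2k+2$ knots.

*Step 3: gluing.* Choose a grid of half-open cubes so fine that each cube $I$ whose closure meets $\overline\Omega$ has its closure inside one of the finitely many patches $U$. Write $g_I$ for the approximant on that patch. For $\epsilon>0$, put

$$\chi_I=\sum_{\epsilon\kappa\in I}\Phi_{\epsilon,\kappa},\qquad \tilde g_I=\sum_{\epsilon\kappa\in I}g_I(\epsilon\kappa)\Phi_{\epsilon,\kappa}.$$

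For small $\epsilon$, the $\chi_I$ form a partition of unity on $\Omega$, and each is supported in its patch. Also $\tilde g_I-\chi_Ig_I\to0$ uniformly as $\epsilon\to0$. Hence $\|f-\sum_I\tilde g_I\|_{L^p(\Omega)}$ is at most the sum of the local errors plus $o(1)$.

Each product in $g_I$ becomes one product in $\tilde g_I$. The coefficient sequence of each new factor is piecewise polynomial of degree at most $k$, with at most $2k+4$ breaks. By (2), that factor has at most $(k+1)(2k+4)$ units, independently of $\epsilon$. With constant ridge factors, $\sum_I\tilde g_I$ belongs to $\mathcal N^b_{CN}$. Letting $\epsilon\to0$ and rescaling $N$ proves (8). $\square$

**Remark 2** (Other activations). The hypotheses $(A_4)$ and $(A_4')$ of [1] require that a finite network equal a cardinal B-spline. On a bounded interval, a dilated and translated B-spline of degree $k$ equals a multiple of any prescribed $(t-t_0)_+^k$. Theorem 4 therefore holds for those activations too.

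We now compare $\mathcal A^s_{\tau,q}(\Omega)$ with the class of [1], in which the components themselves are smooth. Put

$$\vartheta=m-1+\frac{d-m}{\tau}.$$

**Theorem 5** (Components on convex domains). *Let $\Omega$ be a bounded convex domain and $s>\vartheta+1$. Every $f\in\mathcal A^s_{\tau,q}(\Omega)$ has a representation $f=\sum_Tg_T(x_T)$ with*

$$\sum_T\|g_T\|_{B^{s-\vartheta}_{\tau,q}(\Omega_T)}\lesssim\|f\|_{B^s_{\tau,q}(\Omega)}.$$

**Proof of Theorem 5.** The spline degree is at our disposal here, so take $k>s$. After a translation and dilation, $\{|x|\le\epsilon_0\}\subset\Omega\subset\{|x|<1\}$. Let $\eta=1$ and

$$X_i=\{\kappa\in\mathbb Z^d:\operatorname{dist}(\kappa,n\Omega)<k+2+i\}.$$

*Step 1: a global shift.* Put $A'=3k+m+6$ and $A=2A'/\epsilon_0$. Use a shift with $e(x)=-Ax$ for $|x|\le2$. If $\kappa\in X_{m+2}$, the points $x,x'$ in the definition of admissibility are within $A'h$ of some $\xi\in\Omega$. For small $h$, the point $x-\theta hAx'$ is therefore within $2A'h$ of $(1-\theta hA)\xi$. By convexity it lies in $\Omega$. Thus, for $j_0$ large, Lemma 1 gives arrays $c=c_j$ that are additive on $X_{m+2}$.

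*Step 2: discrete components.* Let $\nabla_l$ be $n$ times the backward difference in coordinate $l$, and let $\nabla_S=\prod_{l\in S}\nabla_l$. By downward induction on $i$, we construct arrays $c_S$ on $\mathbb Z^S$ such that $c^{(i)}=c-\sum_{i\le|S|\le m}c_S$ satisfies

$$\nabla_Sc^{(i)}=0\ \text{ on }X_i\quad\text{for all }|S|=i. \tag{11}$$

For $i=m+1$, this follows from additivity.

Assume (11) for $i+1$, and let $|S|=i$. Two points of $X_i$ with the same $S$-coordinates are joined by a lattice path that keeps those coordinates fixed and stays within distance one of the segment between them. By convexity, the path lies in $X_{i+1}$. Hence $\nabla_Sc^{(i+1)}$ equals a function $\beta_S(\kappa_S)$ on $X_i$. Extend $\beta_S$ by zero outside $(X_i)_S$, and set

$$c_S(y)=n^{-|S|}\sum_{y'\le y}\beta_S(y'),$$

where the inequality is coordinatewise. Then $\nabla_Sc_S=\beta_S$, while $\nabla_Sc_{S'}=0$ whenever $S\not\subset S'$. This proves (11) for $i$. At $i=0$ we obtain $c=\sum_Sc_S$ on $X_0$.

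*Step 3: estimates.* Let $\|u\|_S$ be $n^{-|S|/\tau}$ times the $\ell^\tau$ norm of $u$ on $\{-2n,\dots,2n\}^S$. For $j_0$ large, this cube contains the support of $\beta_S$. Put $M_j=n^{m-m/\tau}\|c_j\|_{\ell^\tau}$. For each $y\in(X_{|S|})_S$, choose $\kappa(y)\in X_{|S|}$ above $y$. Then

$$|\beta_S(y)|\le|\nabla_Sc(\kappa(y))|+\sum_{S'\supsetneq S,\ |S'|\le m}n^{-|S'\setminus S|}\sum_z|\beta_{S'}(y,z)|.$$

The first term has norm at most $2^mn^{|S|(1-1/\tau)}\|c\|_{\ell^\tau}\le 2^mM_j$. By Hölder's inequality, the term indexed by $S'$ has norm $O(\|\beta_{S'}\|_{S'})$. Downward induction gives $\|\beta_S\|_S\lesssim M_j$, and hence

$$\|c_S\|_S+\sum_{l\in S}\|\nabla_lc_S\|_S\lesssim M_j.$$

Let $g_{S,j}=\sum_yc_S(y)\prod_{l\in S}\Lambda(nx_l-y_l)$ on $(-1,1)^S$. On $\Omega$, the sum $\sum_Sg_{S,j}$ is the $j$th term of the expansion of $f$. Differentiating the B-splines gives $\|g_{S,j}\|_{W^1_\tau}\lesssim M_j$ and $|g_{S,j}|_{W^k_\tau}\lesssim2^{j(k-1)}M_j$.

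By Lemma 1(ii), $M_j=2^{-jt}\alpha_j$, where $t=s-\vartheta-1\in(0,k-1)$ and $\|\alpha\|_{\ell^q}\lesssim\|f\|_{B^s_{\tau,q}(\Omega)}$. Consequently

$$2^{i(t+1)}\omega_k(g_{S,j},2^{-i})_{L^\tau}\lesssim\alpha_j\,2^{(i-j)t}\min\{1,2^{(j-i)(k-1)}\}.$$

The factor multiplying $\alpha_j$ decays geometrically in $|i-j|$. Thus $\sum_jg_{S,j}$ belongs to $B^{t+1}_{\tau,q}((-1,1)^S)$ with the required bound. Finally, assign each $S$ to one set $T\supset S$. $\square$

## 4. Validation by Extremal Examples: Sharpness of the Rates and of the Loss

### 4.1. The Exponent on the $\ell^r$ Ball

The domain $\Omega_r=\{x:\sum_l|x_l|^r<1\}$ has regularity $r$.

**Theorem 6** (Lower estimate). *If $(m+\lambda)\delta<s<k+1$, then*

$$\sup\big\{E^b_N(f)_p:\ f\in\mathcal A^s_{\tau,q}(\Omega_r),\ \|f\|_{B^s_{\tau,q}(\Omega_r)}\le1\big\}\gtrsim(N\log N)^{-\min\{s/m,\gamma\}}.$$

*If $0<s<(m+\lambda)\delta$, the unit ball of $\mathcal A^s_{\tau,q}(\Omega_r)$ is unbounded in $L^p$.*

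Since $\Omega_2$ has an analytic boundary, regularity beyond $r=2$ guarantees no further improvement.

**Proof of Theorem 6.** Fix $T=\{1,\dots,m\}$. The fibre of $\Omega_r$ over $y$ has volume proportional to $(1-\sum_l|y_l|^r)_+^\lambda$. For small $h$, we use two families of $5h$-separated points $y_1,\dots,y_D\in\mathbb R^m$. In both, the cylinders $\{x\in\Omega_r:|x_T-y_i|<Ah\}$ have volume $\asymp V$ for every fixed $A\ge1$.

- *Interior family.* The points lie in a small fixed cube about the origin. Here $D\asymp h^{-m}$ and $V=h^m$.
- *Boundary family.* The points lie on $\sum_ly_l^r=1$, with all $y_l\ge1/(2m)$. Here $D\asymp h^{-(m-1)}$ and $V=h^{m+\lambda}$.

Let $\chi$ be smooth, equal to one on $\{|y|\le1\}$, and supported in $\{|y|<2\}$. For $\varepsilon\in\{\pm1\}^D$, put

$$f_\varepsilon(x)=a\sum_i\varepsilon_i\,\chi\big((x_T-y_i)/h\big),\qquad a=h^s(DV)^{-1/\tau}.$$

Then $\omega_R(f_\varepsilon,t)_{L^\tau}\lesssim h^s\min\{1,(t/h)^R\}$ and $\|f_\varepsilon\|_{L^\tau}\lesssim h^s$. These functions therefore form a bounded subset of $\mathcal A^s_{\tau,q}(\Omega_r)$. The same construction with a single boundary point has $L^p$ norm $\asymp h^{s-(m+\lambda)\delta}$, which proves the last assertion.

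We next count the sign vectors of $\mathcal N_N^b$ at $D\ge(d+2)N$ given points. There are at most $N^3$ choices of $(M,\nu',\nu'')$, each with at most $(d+2)N$ parameters. The at most $ND$ arguments of $\sigma$ are affine in the parameters. Once their signs are fixed, the $D$ outputs are polynomials of degree at most $(d+1)(k+1)$. Two applications of Theorem 3 bound the number of sign vectors by $(CD)^{CN}$.

By Hoeffding's inequality, at most a fraction $e^{-D/8}$ of all $\varepsilon$ differ from a given sign vector in fewer than $D/4$ places. Choose $h$ so that $D\asymp N\log N$ with a sufficiently large constant. For $m=1$, only the interior family is used. Then, for any $D$ points, at least half of all $\varepsilon$ differ from every realizable sign vector in at least $D/4$ places.

Choose any $g_\varepsilon\in\mathcal N^b_N$, and let $\Gamma_i=\{x\in\Omega_r:|x_T-y_i|<h\}$. For all $x^{(i)}\in\Gamma_i$,

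$$2^{-D}\sum_\varepsilon\sum_i|f_\varepsilon(x^{(i)})-g_\varepsilon(x^{(i)})|\ge aD/8.$$

Averaging over the points shows that $\|f_\varepsilon-g_\varepsilon\|_{L^1(\bigcup\Gamma_i)}\gtrsim aDV$ for some $\varepsilon$. Hölder's inequality gives

$$\|f_\varepsilon-g_\varepsilon\|_{L^p}\gtrsim h^s(DV)^{-\delta}.$$

The right side is $\asymp D^{-s/m}$ for the interior family and $\asymp D^{-\gamma}$ for the boundary family. $\square$

### 4.2. The Loss of Derivatives on a Polytope

For the remaining examples, fix a nonzero $\phi\in C_c^\infty(1/2,1)$.

**Proposition 1** (Exactness of the loss). *Let $s>\vartheta+1$. There are a convex polytope $\Omega$ and $f\in\mathcal A^s_{\tau,q}(\Omega)$ such that, for every $t>s-\vartheta$, no representation of $f$ has all its components in $B^t_{\tau,\infty}(\Omega_T)$.*

**Proof of Proposition 1.** Put $\ell(x)=x_2+\dots+x_{m+1}$, and define $\Omega$ by

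$$0<x_1<1,\qquad |x_l|<1\ \ (2\le l\le m),\qquad|\ell(x)|<x_1,\qquad|x_l|<x_1\ \ (l\ge m+2).$$

With $\alpha=s-\vartheta-1/\tau>0$, let

$$f(x)=\ell(x)^{m-1}u(x_1),\qquad u(x_1)=\sum_{j\ge0}2^{-j\alpha-\sqrt j}\phi(2^jx_1).$$

Each monomial of $\ell^{m-1}$ involves at most $m-1$ variables, so $f$ is additive.

The set $\Omega\cap\{x_1\le C2^{-j}\}$ has volume $O(2^{-j(d-m+1)})$, and $|\ell|\lesssim2^{-j}$ there. On $\Omega$, the derivatives of order $i$ of the $j$th term of $f$ are therefore $O(2^{-j(\alpha+m-1-i)-\sqrt j})$. Since $\alpha+m-1+(d-m+1)/\tau=s$, this term has $B^s_{\tau,q}(\Omega)$ norm $O(2^{-\sqrt j})$. Hence $f\in\mathcal A^s_{\tau,q}(\Omega)$.

Suppose that all components of some representation lie in $B^t_{\tau,\infty}$. Take $T=\{1,\dots,m\}$, so that $\Omega_T=(0,1)\times(-1,1)^{m-1}$. The operator $\partial_1\cdots\partial_m$ annihilates the other components. Thus, as distributions on $\Omega_T$,

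$$\partial_1\cdots\partial_m\,g_T=(m-1)!\,u'(x_1).$$

Test this against a compactly supported smooth function $\psi(x_2,\dots,x_m)$ of integral one. Up to an additive constant, $u$ is a multiple of $\int g_T\,\partial_2\cdots\partial_m\psi\,dx_2\cdots dx_m$, read as $g_T$ if $m=1$. Hence $u\in B^t_{\tau,\infty}(0,1)$.

On the other hand, scaling on $(2^{-j-1},2^{-j})$ gives $\omega_R(u,2^{-j})_{L^\tau}\gtrsim2^{-j(s-\vartheta)-\sqrt j}$ for every fixed $R$. This forces $t\le s-\vartheta$. $\square$

### 4.3. Non-Integrable Components on a Smooth Domain

The last example shows that Theorem 4 covers functions whose components cannot be chosen in any $L^p$ space.

**Proposition 2** (Failure without convexity). *Let $d=4$ and $m=2$. There are a bounded $C^\infty$ domain $\Omega$ and a function $f\in C^\infty(\mathbb R^4)$, additive on $\Omega$, such that every representation of $f$ on $\Omega$ by measurable components has $\int_{\Omega_{\{1,4\}}}|g_{\{1,4\}}|^\epsilon=\infty$ for all $\epsilon>0$.*

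**Proof of Proposition 2.** Choose pairwise disjoint open intervals $I_{n,i}\subset(0,1)$, for $n\ge2$ and $0\le i\le n$, with length $cn^{-3}$ and centers $a_{n,i}$. Let

$$\mathcal I_n=\{(i,i,0),\ (i,0,i),\ (i+1,i,i):\ 0\le i<n\}.$$

For $\mathbf i\in\mathcal I_n$, let $\chi_{n,\mathbf i}\ge0$ be a rescaled copy of a fixed smooth cutoff, compactly supported in $I_{n,i_1}\times I_{n,i_2}\times I_{n,i_3}$ and equal to one on the concentric half cube. With $h_n=2^{-\sqrt n}$, the function $\varphi=-\sum_{n,\mathbf i}h_n\chi_{n,\mathbf i}$ is $C^\infty$.

Start with a smooth bounded domain in $\{x_4>0\}$ that contains $[0,1]^3\times(0,1]$ and has a flat face around $[0,1]^3\times\{0\}$. Obtain $\Omega$ by replacing that face with the graph $x_4=\varphi(x_1,x_2,x_3)$. This creates a small pocket below each of the chosen cubes.

Let $u_n$ equal $2^{i-1}$ on $I_{n,i}$ for $1\le i\le n$, and zero elsewhere. On $\Omega$, define the additive function

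$$f(x)=\sum_n2^{-n/2}\phi(-x_4/h_n)\,\big[u_n(x_1)-u_n(x_2)-u_n(x_3)\big].$$

The $n$th bracket equals one on the pocket indexed by $n$ and $(1,0,0)$, and vanishes on every other pocket. Thus $f$ is the restriction of $\sum_n2^{-n/2}\phi(-x_4/h_n)\tilde\chi_n$, where $\tilde\chi_n$ is a rescaled cutoff supported in the cube of that pocket and equal to one on the support of $\chi_{n,(1,0,0)}$. This series converges with all its derivatives.

Now take any measurable representation. For $|\xi|<cn^{-3}/4$, $t\in(-h_n,0)$ and $t'\in(0,1)$, put

$$A_{l,i}=g_{\{l,4\}}(a_{n,i}+\xi_l,t)-g_{\{l,4\}}(a_{n,i}+\xi_l,t'),\qquad l=1,2,3,$$

and $\zeta=2^{-n/2}\phi(-t/h_n)$. Subtracting the values of $f$ at heights $t$ and $t'$ removes the components that do not involve $x_4$. For almost every $(\xi,t,t')$, the sum $A_{1,i_1}+A_{2,i_2}+A_{3,i_3}$ therefore equals $\zeta$ for $\mathbf i=(1,0,0)$ and vanishes for all other $\mathbf i\in\mathcal I_n$.

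In particular $A_{1,1}-A_{1,0}=\zeta$. For $1\le i<n$, add the equations for $(i+1,i,i)$ and $(0,0,0)$, and subtract those for $(i,i,0)$ and $(i,0,i)$. This gives $A_{1,i+1}-A_{1,0}=2(A_{1,i}-A_{1,0})$, and so

$$A_{1,n}-A_{1,0}=2^{n/2-1}\phi(-t/h_n).$$

The left side is a signed sum of four values of $g_{\{1,4\}}$. Taking the $\epsilon$th power of the absolute value and integrating over $(\xi_1,t,t')$ yields

$$\int_{\Omega_{\{1,4\}}}|g_{\{1,4\}}|^\epsilon\gtrsim2^{n\epsilon/2}\,n^{-3}\,2^{-\sqrt n}.$$

The right side tends to infinity with $n$. $\square$
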